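# Learning to Play Repeated Games Against Forgiving Convex Statistical Adversaries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A player who faces a fixed opponent of limited power can aim for the best payoff available against that opponent. If the opponent is unknown, it must be studied during the game, and every experiment becomes part of the history to which it responds. Gilboa and Samet [10] and Fortnow and Whang [8] examined this problem for finite automata.

Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [9] introduced a different kind of opponent. Their *statistical adversary* decides whether to cooperate from the frequencies of past outcomes. They gave efficient learning algorithms for the game of *contract* when the adversary watches two frequencies and cooperates on a half-plane, or on an intersection of half-planes of positive slope. They also suggested studying more complicated functions of more statistics. To our knowledge, their planar theorems have remained the strongest in this model.

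There are two obstacles to going further. The first is inertia. Moving the frequencies by a constant distance multiplies the length of the history by a constant factor, so a polynomial number of experiments can take exponentially many rounds. The second is that moves are simultaneous. Optimal play typically stays on the boundary of the adversary's region, where its action changes every few rounds, and the player must anticipate nearly all of these changes.

Later work on opponents driven by past frequencies, such as the mean-based learners of Deng, Schneider and Sivan [6], has not removed these obstacles. Brown, Schneider and Vodrahalli [4] simulate queries to such an opponent at exponential cost, and show that exponential time can be necessary. Ahmadi, Blum, Chakarov and Dutz [1] optimize against a known count-based opponent in time exponential in the number of actions. For an unknown opponent of bounded memory from a finite family, they obtain a 1/2-approximation. Brown, Papadimitriou and Roughgarden [3] prove regret bounds for convex losses under locally controllable dynamics, which a discontinuous adversary does not provide.

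Here we show that neither the dimension nor the complexity of a convex region prevents efficient learning. Our player has $m$ actions. The adversary has two, and cooperates exactly when the vector of all $2m$ outcome frequencies lies in an **arbitrary unknown convex set**. We make two assumptions:

- A largest payoff of the game occurs when the adversary cooperates. This holds for contract, penny-matching and prisoner's dilemma.
- The adversary is *$\rho$-forgiving*: it cooperates whenever, in at least a $1-\rho$ fraction of past rounds, it refused and the player took a known appeasing action.

Our main result (Section 4) is that a single run of play then comes within $\epsilon$ of the best possible payoff after a number of rounds polynomial in $m$, $1/\rho$ and $1/\epsilon$. The computation is polynomial too. The bound does not depend on the number of faces of the set, which need not have a finite description. The degree of our polynomial is in the thousands, so the algorithm is not a practical one.

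The relation between predicting an adversary and playing well against it is a central concern of [9], and here it takes an unexpected form. In Section 3 we show that every convex statistical adversary can be predicted with a vanishing rate of mistakes. However, a spectator who does not choose the player's actions may need a number of rounds *doubly exponential* in $m$ to do so, even if the adversary is forgiving. The player avoids this cost by using only two actions at a time.

In Section 5 we show that none of our hypotheses can simply be dropped. In particular, without forgiveness there is no learning algorithm even for one general linear inequality in the $2\times2$ game of contract. This is a case that [9] expected to resemble the planar one.

## 2 Models and Definitions

The player chooses from $A=\{0,\dots,m-1\}$, where $m\ge2$. Simultaneously the adversary plays 1 (*cooperates*) or 0 (*refuses*). Both actions are then revealed, and the outcome $(a,b)\in I=A\times\{0,1\}$ pays the player $G_{ab}\in[0,1]$. The player knows $G$. We put $w=\max_aG_{a0}$, and say that $G$ *favors cooperation* if $\max_aG_{a1}\ge w$.

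In *contract*, $G_{ab}=1$ when $a\ne0$ and $b=1$. In *penny-matching*, $m=2$ and $G_{ab}=1$ when $a=b$. All other entries of these games are 0.

For $x\in\mathbb R^I$, we write $|x|$ for the $\ell_1$ norm. We write $x=x^0+x^1$, where $x^b$ is supported on the outcomes in which the adversary plays $b$. The probability simplex in $\mathbb R^I$ is $\Delta$. The outcome $(0,0)$ is called an *apology*, and $e$ is its unit vector.

Let $z(N)$ count the outcomes of the first $N$ rounds. For $K\subseteq\Delta$, the *statistical adversary* $f_K$ plays 1 in round $N+1\geq 2$ if and only if $z(N)/N\in K$. Its first action is fixed arbitrarily. It is *convex* if $K$ is convex, and *$\rho$-forgiving* if
$$\{p\in\Delta:p_{00}\ge1-\rho\}\subseteq K.$$
For example, a supplier might offer $m-1$ kinds of contract, and sign as long as some private convex measure of exposure stays below a limit. It is $\rho$-forgiving if the limit is met whenever contracts were signed in at most a $\rho$ fraction of rounds.

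Let $\mathrm{OPT}_f(N)$ be the largest average payoff over $N$ rounds available to a player who knows both $f$ and $N$. Following [9], an algorithm is *$\epsilon$-good* against $f$, with *initialization time* $N_0$, if its expected average payoff is at least $\mathrm{OPT}_f(N)-\epsilon$ for all $N>N_0$. Computation time is measured in arithmetic operations.

Put $v=\sup_{p\in K}G\cdot p$, with $v=0$ if $K$ is empty.

**Lemma 2.1** *For any $K$, convex or not, every play of $N$ rounds against $f_K$ has total payoff at most $N\max(v,w)+1$.*

**Proof:** If the adversary never cooperates, each round pays at most $w$. Otherwise let $t$ be the last round in which it does. If $t\ge2$ then $z(t-1)/(t-1)\in K$, so the first $t-1$ rounds pay at most $v(t-1)$. Round $t$ pays at most 1, and each later round pays at most $w$. □(Lemma 2.1)

## 3 Penny-Matching Against Convex Statistical Adversaries

Convex sets have infinite VC dimension already in the plane, so they cannot be predicted on arbitrary sequences of points. Our sequences are more special, because counts change slowly.

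A *walk* is a sequence $x_1=0,x_2,\dots$ in $\mathbb Z^D$ with $\|x_{t+1}-x_t\|_\infty\le1$. A predictor sees $x_t$, guesses whether it lies in an unknown set $S$, and is then told the answer. The walk may be chosen adaptively. For $D\ge2$, let $\gamma=(D+1)^{1-D}$.

**Theorem 3.1** *There is a deterministic predictor $P$ that, for every convex $S\subseteq\mathbb R^D$, every walk and every $T$, makes $O(D^2T^{1-\gamma}\log^2(DT))$ mistakes on the first $T$ points. For fixed $D$, its running time is polynomial in $T$.*

**Proof:** We show that, on the points of any one walk, $S$ agrees with a polyhedron having few faces.

A finite set is in *convex position* if each of its points is the unique maximizer over the set of some linear functional. For $D=2$, the next lemma has the exponent $2/3$ of Jarník's theorem on convex curves [11]. Its repeated use of popular differences comes from Szemerédi's cube lemma [14].

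**Lemma 3.2** *Any set $E$ in convex position among the first $T$ points of a walk has $|E|\le21\,T^{1-\gamma}$.*

**Proof:** Assume $E$ is nonempty. We construct nonempty sets $E=E_0\supseteq E_1\supseteq\cdots$ and subspaces $V_j$ of dimension $j$ with the following property: each point of $E_j$ is the unique maximizer over $E_j$ of a functional that vanishes on $V_j$. Write $s_j=T/|E_j|\ge1$.

Suppose $|E_j|\ge3$, and order its points by the time of their first visit. At least half of the $|E_j|-1$ consecutive time gaps are at most $2T/(|E_j|-1)\le3s_j$. The corresponding difference vectors take at most $(7s_j)^D$ values. Some vector $u$ therefore occurs at least $|E_j|/(3(7s_j)^D)$ times. Let
$$E_{j+1}=\{x\in E_j:x+u\in E_j\},\qquad V_{j+1}=V_j+\mathbb Ru .$$
Then $s_{j+1}\le3\cdot7^Ds_j^{D+1}$, which implies $21s_{j+1}\le(21s_j)^{D+1}$.

To check the property, take $x\in E_{j+1}$, and let $\ell,\ell'$ be the functionals for $x$ and $x+u$ in $E_j$. Then $\ell(u)<0<\ell'(u)$, so $u\notin V_j$. Every other $x'\in E_{j+1}$ satisfies $\ell(x)>\ell(x')$ and $\ell'(x+u)>\ell'(x'+u)$. Thus the positive combination $\ell'(u)\ell-\ell(u)\ell'$ is uniquely maximized over $E_{j+1}$ at $x$, and it vanishes on $V_{j+1}$.

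The functionals vanishing on a subspace of dimension $D-1$ are multiples of a single functional. Hence $|E_j|\le2$ for some $j\le D-1$. For this $j$,
$$T\le21s_j\le(21s_0)^{(D+1)^{D-1}},$$
which is the claimed bound. □(Lemma 3.2)

We next pass from few vertices to few faces. The argument is a simple relative of the Clarkson–Shor bound [5].

**Lemma 3.3** *Let $X$ be the set of the first $T$ points of a walk, and let $S$ be convex. Then $X\setminus S$ is covered by at most $42\,T^{1-\gamma}\ln T+1$ closed half-spaces that are disjoint from $X\cap S$.*

**Proof:** Put $M=21T^{1-\gamma}$. Each $x\in X\setminus S$ lies outside the convex hull of $X\cap S$. So there is a closed half-space $H_x$ that has $x$ on its boundary and misses $X\cap S$.

Take any nonempty $X'\subseteq X\setminus S$, and let $r=\max_{x\in X'}|H_x\cap X'|$. Join two distinct points of $X'$ if either lies in the half-space of the other. This graph has average degree at most $2r-2$, so by Turán's theorem it has an independent set of size at least $|X'|/(2r)$. An independent set is in convex position, and so $r\ge|X'|/(2M)$.

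We can therefore always cover a $1/(2M)$ fraction of the remaining points with one half-space. After more than $2M\ln T$ such steps, no point remains. □(Lemma 3.3)

By Cramer's rule, any subset of $X\subseteq[-T,T]^D$ cut off by a half-space is cut off by one with integer coefficients of absolute value at most $(D+1)!\,T^{D+1}$. There are $(DT)^{O(D^2)}$ such half-spaces. Assign to each a boolean variable indicating whether it contains the current point. By Lemma 3.3, the labels "$x_t\notin S$" for $t\le T$ agree with a disjunction of $O(T^{1-\gamma}\log (2T))$ of these variables.

We use Littlestone's deterministic algorithm Winnow [13]. On any sequence consistent with a monotone disjunction of $k$ out of $R$ variables, it makes $O((k+1)\log R)$ mistakes, takes $O(R)$ operations per example, and need not know $k$. This proves the theorem when $T$ is known. Otherwise we restart on blocks of doubling length, moving the origin each time. Since $1-\gamma\ge2/3$, this costs only a constant factor. □(Theorem 3.1)

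Taking $D=4$, a player can penny-match against any convex statistical adversary, forgiving or not, and lose only $O(N^{124/125}\log^2N)$ of the first $N$ rounds. The theorem also handles an adversary that applies a convex test to the frequencies of any fixed number $k$ of known events, such as patterns in consecutive rounds. The $k$ counts and the round number then form a walk in $\mathbb Z^{k+1}$.

For $m$ actions, Theorem 3.1 brings a spectator's mistake rate below any fixed constant after $2^{2^{O(m\log m)}}$ rounds. The double exponential is unavoidable.

**Theorem 3.4** *For $m\ge20$ there is a fixed sequence of $2^{2^{\Omega(m)}}$ actions of the player with the following property. For every predictor, even a randomized one, there is a $1/2$-forgiving convex adversary whose replies to this sequence are mispredicted in more than a tenth of the rounds, in expectation.*

**Proof:** We build words $W_j$ of length $L_j$ over $16+2j$ letters. Some prefixes of each word are *marked*, and the count vectors of the marked prefixes are in convex position. The word $W_0$ consists of 16 distinct letters, with every nonempty prefix marked. Given $W_j$, let $k=\lfloor\sqrt{L_j}\rfloor$, take new letters $\alpha,\beta$, and set
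$$W_{j+1}=W_j\,\alpha\beta\;W_j\,\alpha\beta^2\cdots W_j\,\alpha\beta^k .$$
Each copy of $W_j$ keeps its marks.

Let $c$ be the count vector of $W_j$. The invertible linear map $x\mapsto x-x_\alpha c$ sends the new marked set to the product of the old one with $\{(i-1,\binom i2):1\le i\le k\}$. The second factor lies on a parabola, so the product is in convex position.

We have $kL_j\le L_{j+1}\le k(L_j+k)$. Hence $L_{j+1}\ge\max(4L_j,L_j^{5/4})$, and the marked fraction is always at least $1-\sum_jL_j^{-1/2}\ge1/2$.

Take $j=\lfloor(m-18)/2\rfloor$, and write $W_j$ without using actions 0 and 1. The player plays action 1 once and then follows $W_j$, for $N=L_j+1$ rounds in all.

For a set $S$ of marked count vectors, let $K_S$ consist of those $p\in\Delta$ whose marginal on the player's actions lies in the convex cone generated by $\{(1,x):x\in S\}$. Here the first coordinate counts action 1. Let $K$ be the convex hull of $K_S$ and $\{p\in\Delta: p_{00}\ge1/2\}$. Throughout the play $p_{00}=0$, and on that face $K$ agrees with $K_S$. So the reply following a marked prefix $x$ is 1 exactly when $x$ is in the convex hull of $S$, that is, when $x\in S$.

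Choose $S$ uniformly at random. The replies determine $S$, so they have entropy at least $L_j/2\ge0.49N$ bits. By the chain rule, Fano's inequality and concavity, their entropy is at most $Nh_2(\mu)$, where $\mu$ is the expected mistake rate and $h_2$ is the binary entropy. Since $h_2(1/10)<0.47$, we get $\mu>1/10$. □(Theorem 3.4)

## 4 Games Against Forgiving Convex Adversaries

We now show that the player can do far better than Theorem 3.4 might suggest.

**Theorem 4.1** *There is a randomized algorithm that takes as input an $m\times2$ game $G$ favoring cooperation and $\rho,\epsilon,\delta\in(0,1)$, and has the following guarantee against every $\rho$-forgiving convex statistical adversary $f$. With probability at least $1-\delta$, its average payoff is at least $\mathrm{OPT}_f(N)-\epsilon$ simultaneously for all*
$$N>N_0=\mathrm{poly}(m,1/\rho,1/\epsilon)\cdot\log(2/\delta).$$
*Its computation time in round $N$ is polynomial in $m$, $1/\rho$, $1/\epsilon$ and $N$.*

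Taking $\delta=\epsilon$ gives a $2\epsilon$-good algorithm.

**Proof:** Let $f=f_K$ and $C=\{\lambda p:\lambda\ge0,\ p\in K\}$. After the first round, the adversary cooperates exactly when the count vector lies in the convex cone $C$.

To avoid inertia, the algorithm experiments with short increments to the history, rather than steering the frequencies to chosen points. The set of increments that keep the counts in $C$ changes over time. But $C$ is closed under addition, so this set always contains the multiples of every point of $K$. Online gradient descent [15] can exploit such a common solution. We estimate gradients from single random experiments, as Flaxman, Kalai and McMahan do [7]. The emphasis on increments recalls Blackwell's approachability [2], where, however, the target set is known.

The main difficulty is that the player cannot carry out a prescribed increment, because the adversary decides how many refusals occur. The set of plans that work need not even be convex. We arrange the experiment so that success is nevertheless, up to a small error, a convex condition on a *perturbation* of the plan.

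**Parameters.** Let $n=\lceil\max(2m,1/\rho,c_1/\epsilon)\rceil$, where $c_1$ is a sufficiently large absolute constant. Set
$$\kappa_0=n^{-2},\qquad\sigma=n^{-5},\qquad\xi=n^{-19},\qquad J=n^{20},\qquad\tau=n^{3000}.$$
Plans are drawn from $Y=\{y\in\Delta:|y^1|\ge1/n\}$, and perturbations from the cube $U=[\sigma,2\sigma]^I$. Every $u\in U$ has $|u|\le 2n^{-4}$, and so
$$n(|u|+\xi)<\kappa_0.\tag{1}$$

As in reductions from membership queries to optimization [12], we describe $C$ by a height function. For $x\ge0$, let
$$F(x)=\inf\{k\ge0:x+ke\in C\},$$
and let $F=+\infty$ outside the nonnegative orthant. Since $C$ is a convex cone, $F$ is convex, subadditive and zero on $C$. Forgiveness gives $F(x)\le n|x|$ for $x\ge0$. Since $e\in C$, the inequality $F(x)<k$ implies $x+ke\in C$.

**Trials.** The algorithm begins by playing 0 until the adversary cooperates in some round after the first. This takes at most $n+2$ rounds. Play then proceeds in *trials*, each of which begins just after a round of cooperation. Let $\tau x_0$ be the count vector *before* that round, so that $x_0\in C$.

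A trial has parameters $y\in Y$, $u\in U$ and $\kappa\in[\kappa_0,\kappa_0+3n]$. For $x\ge0$, the *$b$-list* of $x$ contains the actions in increasing order, with action $a$ repeated $\lfloor x_{ab}\rfloor+1$ times. We form two queues:

- $Q_1$ starts with a *head*, the 1-list of $\tau u$. It continues with $J$ *cycles*, each the 1-list of $\tau y/J$.
- $Q_0$ starts with a *head*, the 0-list of $\tau u$ followed by $\lceil\kappa\tau\rceil$ copies of action 0. It continues with $J$ *cycles*, each the 0-list of $\tau y/J$.

An entry $a$ of $Q_b$ stands for the outcome $(a,b)$. Let $a_b$ be the first entry of $Q_b$, or 0 if that queue is empty.

While the pair $(a_0,a_1)$ stays the same, the player uses only these actions, so at most four counts change. The adversary's action is then membership in a fixed convex set along a walk in $\mathbb Z^4$. We run the predictor $P$ on this walk, restarting it at the beginning of the trial and whenever the pair changes. By Theorem 3.1, it makes at most $c_0t^{125/126}$ mistakes in a run of $t$ rounds, for an absolute constant $c_0$.

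In each round the player obtains a prediction $\hat b$, plays $a_{\hat b}$, and observes the adversary's action $b$.

- If $Q_b$ is empty, the *main part* of the trial ends. The trial *succeeds* if $b=1$ and *fails* if $b=0$.
- Otherwise, the first entry of $Q_b$ is removed if $\hat b=b$, and neither queue changes if $\hat b\ne b$.

A successful trial ends with its main part. After a failure, the player plays 0 for $\tau$ rounds, and then continues to play 0 until the adversary cooperates.

**Lemma 4.2** *Every trial lasts between $\tau/n$ and $6n^2\tau$ rounds. At the start of any round of its main part, let $z$ be the count vector, let $i$ and $j$ be the numbers of completed cycles of $Q_1$ and $Q_0$, and let $\tau r$ count the outcomes still waiting in the two heads. Then*
$$\frac z\tau+r=x_0+u+\kappa e+\frac iJy^1+\frac jJy^0+g,\qquad g\ge0,\quad|g|\le\xi/2.\tag{2}$$

**Proof:** There are at most $2m(J+1)+3\le2n^{21}$ runs of $P$. By concavity, the number of mistakes within the first $4n\tau$ rounds of the main part is at most
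$$c_0(2n^{21})^{1/126}(4n\tau)^{125/126}\le4c_0n\tau\cdot n^{-23}\le\tau n^{-21}.$$
The queues hold at most $(3n+2)\tau$ entries, and each correct prediction removes an entry or ends the main part. So the main part ends within $4n\tau$ rounds.

The vector $\tau g$ collects the round preceding the trial, the mistakes, the removed entries of the two unfinished cycles, and the excess from rounding upward. All of these are nonnegative. Their total is at most $\tau n^{-21}+\tau/J+O(nJ)\le\xi\tau/2$.

A successful trial empties $Q_1$, which has at least $\tau|y^1|\ge\tau/n$ entries. A failed trial lasts at least $\tau$ rounds. After its $\tau$ extra rounds, the count vector is $\tau x_0+x$ with $x\ge0$ and $|x|\le5n\tau$. At most $5n^2\tau+1$ further apologies then restore cooperation. □(Lemma 4.2)

For fixed $x_0$ and $y$, define
$$\varphi(x)=\inf_{0\le\theta\le1}F(x_0+y^1+\theta y^0+x).$$
The expression being minimized is jointly convex in $(x,\theta)$, so $\varphi$ is convex. Taking $\theta=1$ gives
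$$0\le\varphi(x)\le n|y+x|\quad\text{whenever }y+x\ge0,\tag{3}$$
$$\varphi(y^*-y+u)\le n|u|<\kappa_0\quad\text{for all }y^*\in K,\ u\in U.\tag{4}$$
Inequality (4) holds because $x_0+y^*\in C$. The next lemma says that a trial compares $\varphi(u)$ with $\kappa$.

**Lemma 4.3** *A trial succeeds if $\kappa>\varphi(u)+2n^{-13}$, and fails if $\kappa<\varphi(u)-2n^{-13}$.*

**Proof:** Suppose $\kappa>\varphi(u)+2n^{-13}$. Choose $\theta\in[0,1]$ with $F(x_0+u+y^1+\theta y^0)<\kappa-n\xi$. By (1), we also have $F(x_0+u)<\kappa-n\xi$. Convexity gives
$$F\big(x_0+u+s(y^1+\theta y^0)\big)<\kappa-n\xi\qquad(0\le s\le1).\tag{5}$$

Call a round of the main part *critical* if the adversary refuses in it and, at its start, the head of $Q_0$ is used up and $j\ge\theta i$. If the trial fails, the last round of its main part is critical. So it suffices to rule out a first critical round.

In that round, either $j=0$ or $j<\theta i+1$. Indeed, if $j\ge1$, then the earlier round that completed cycle $j$ of $Q_0$ was a refusal but was not critical. There are now two cases.

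If the head of $Q_1$ is not used up, then $i=0$, and hence $j=0$. Thus $z/\tau=x_0+\kappa e+x$ with $x\ge0$ and $|x|\le|u|+\xi$. By (1), $z\in C$.

If the head of $Q_1$ is used up, then $r=0$. Since $0\le j-\theta i\le1$, equation (2) becomes
$$z/\tau=x_0+u+(i/J)(y^1+\theta y^0)+g'+\kappa e,$$
where $g'\ge0$ and $|g'|\le\xi/2+1/J\le\xi$. By (5) and subadditivity, again $z\in C$.

In both cases the adversary cooperates, a contradiction. This proves the first claim.

Now suppose that the trial succeeds, and consider the start of its last round. There $z\in C$ and $i=J$, and $r$ comes from the head of $Q_0$ alone. Either $r$ is a multiple of $e$, or it contains all of $\kappa e$ together with a nonnegative vector of norm at most $|u|+\xi$. By (1), $r\in C$ in either case. Thus $z/\tau+r\in C$, and (2) yields $\varphi(u+g)\le\kappa$.

It remains to remove $g$. Let $u'=u-(\sigma/\xi)g$. Then $0\le u'\le u$, so $\varphi(u')\le2n$ by (3). With $\lambda=\xi/(\xi+\sigma)$, we have $u=(1-\lambda)(u+g)+\lambda u'$. Hence
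$$\varphi(u)\le\kappa+2n\xi/\sigma=\kappa+2n^{-13}.$$
□(Lemma 4.3)

**The algorithm.** Start with any $y\in Y$, and repeat the following steps.

1. Draw $u$ uniformly from $U$.
2. With probability $1-n^{-5}$, run an *ordinary* trial with $\kappa=3\kappa_0$, and set $\zeta=-G$.
3. Otherwise run a *probe*. Draw an outcome $o\in I$, a sign $s\in\{-1,1\}$ and $\kappa\in[\kappa_0,\kappa_0+3n]$, uniformly and independently. Reset $u_o$ to $2\sigma$ if $s=1$ and to $\sigma$ if $s=-1$, and run the trial. Set $\zeta=-G$, and if the trial fails, add $12mn^{16}s$ to $\zeta_o$.
4. Replace $y$ by the Euclidean projection of $y-n^{-38}\zeta$ onto $Y$.

There is also a stopping rule. Let $B=\tau n^{41}\ln(2/\delta)$. If the total payoff after some round $N$ is below $wN-9N/n-B$, the algorithm abandons trials for good. From then on it runs $P$ with the fixed pair $(a_0,a_1)$ of best responses to 0 and 1, and plays $a_{\hat b}$.

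The time bound is immediate. The predictor is used only in dimension 4, the projection is a convex quadratic program, and $u$ and $\kappa$ matter only through integer queue lengths.

For the payoff, assume first that $v\ge w+2/n$, and ignore the stopping rule. Fix $y^*\in K$ with $G\cdot y^*\ge v-n^{-2}$. Since $G\cdot y^*\le w+|(y^*)^1|$, we have $y^*\in Y$. Define the *loss* of a trial by
$$L=\big(v\cdot(\text{its length})-(\text{its total payoff})\big)/\tau .$$

**Lemma 4.4** *Conditioned on everything before a trial, $\mathbb E[L-\zeta\cdot(y-y^*)]\le7n^{-2}$.*

**Proof:** Let $h=\max(\varphi-\kappa_0,0)$, and let $H(x)=\mathbb E\,h(x+u)$ for $u$ uniform in $U$. Both functions are convex. By (4), $H(y^*-y)=0$.

By (3), $h$ is finite, and hence continuous, on a neighborhood of $U$. So $H$ is differentiable at 0, with
$$\partial_oH(0)=\sigma^{-1}\big(\mathbb E[h(u)\mid u_o=2\sigma]-\mathbb E[h(u)\mid u_o=\sigma]\big).$$
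Convexity gives $\nabla H(0)\cdot(y-y^*)\ge H(0)$.

Consider a probe with a given $u$. Since $\varphi(u)\le2n$, Lemma 4.3 shows that $3n\Pr[\text{failure}]$ is within $2n^{-13}$ of $h(u)$. A probe with a particular pair $(o,s)$ occurs with probability $n^{-5}/(4m)$. It follows that each coordinate of $\mathbb E\zeta$ is within $4n^{-3}$ of the same coordinate of $-G+n^5\nabla H(0)$. As $|y-y^*|\le2$,
$$\mathbb E\,\zeta\cdot(y-y^*)\ge G\cdot(y^*-y)+n^5H(0)-8n^{-3}\ge v-G\cdot y+n^5H(0)-2n^{-2}.\tag{6}$$

Next consider a successful ordinary trial. Its outcome counts, divided by $\tau$, are at least $y^1+\theta y^0$, where $\theta=j/J$. By (2), the excess has norm at most $|u|+3\kappa_0+\xi\le4n^{-2}$. A refusal pays at most $w\le v$, so omitting the refusals $(1-\theta)y^0$ does not increase the loss. Thus
$$L\le v-G\cdot y+4n^{-2}.$$

Any other trial has $L\le6n^2\le v-G\cdot y+n^3$. By Lemma 4.3, an ordinary trial can fail only if $h(u)\ge\kappa_0$. By Markov's inequality, this has probability at most $n^2H(0)$. Therefore
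$$\mathbb EL\le v-G\cdot y+4n^{-2}+n^3\big(n^{-5}+n^2H(0)\big).$$
Subtracting (6) proves the lemma. □(Lemma 4.4)

Index the trials by $t$. We have $\|\zeta_t\|_2\le n^{18}$, and projection onto $Y$ does not increase the distance to $y^*$. Hence
$$\|y_{t+1}-y^*\|_2^2\le\|y_t-y^*\|_2^2-2n^{-38}\zeta_t\cdot(y_t-y^*)+n^{-40}.$$
Summing gives, for every $k$,
$$\sum_{t\le k}\zeta_t\cdot(y_t-y^*)\le n^{38}+kn^{-2}.\tag{7}$$

Let $X_t=L_t-\zeta_t\cdot(y_t-y^*)$, so that $|X_t|\le n^{19}$. By Lemma 4.4 and Hoeffding's lemma,
$$\exp\Big(n^{-40}\sum_{t\le k}(X_t-8n^{-2})\Big)$$
is a nonnegative supermartingale starting at 1. With probability at least $1-\delta$, it never exceeds $1/\delta$. On that event, (7) gives
$$\sum_{t\le k}L_t\le9kn^{-2}+n^{38}+n^{40}\ln(1/\delta)\qquad\text{for all }k.$$

At most $nN/\tau$ trials are completed in $N$ rounds. The opening and the unfinished trial occupy at most $7n^2\tau$ rounds. So on the same event, for every $N$, the total payoff is at least
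$$vN-9N/n-B.$$
Since $v\ge w$, the stopping rule is never triggered on this event, and the bound holds for the actual algorithm.

Finally, suppose $v<w+2/n$. Until the rule is triggered, the total payoff is at least $wN-9N/n-B$, and the triggering round falls short of this by at most 1. Afterwards, every correctly predicted round pays at least $w$, because $G$ favors cooperation. For $N\ge\tau$, there are at most $c_0N^{125/126}\le N/n$ further mistakes.

In both cases, for $N\ge\tau$, the total payoff is at least $N\max(v,w)-12N/n-B-1$. Take $N_0=nB$. By Lemma 2.1, for all $N>N_0$ the average payoff is within $15/n\le\epsilon$ of $\mathrm{OPT}_f(N)$. □(Theorem 4.1)

The proof also identifies the optimum. Under the hypotheses of Theorem 4.1, $\mathrm{OPT}_f(N)$ converges to $\max(v,w)$.

We can also recover the learnability assertion of Theorem 4.3 of [9], with no dependence on the number of half-planes, although with a much worse dependence on $\epsilon$. There the game is contract with $m=2$, and $K$ is cut out by inequalities $\alpha p_{11}+\beta<p_{00}$ with $\alpha>0$. Put $\rho=\epsilon/2$. If $v\le\rho$, then any play is $\epsilon$-good for $N>2/\epsilon$, by Lemma 2.1. Otherwise some $p\in K$ has $p_{11}>\rho$, and hence $p_{00}<1-\rho$. Raising $p_{00}$ and lowering $p_{11}$ preserves every inequality, so the adversary is $\rho$-forgiving and Theorem 4.1 applies.

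## 5 Games Against Other Statistical Adversaries

Theorem 4.1 assumes forgiveness, a game that favors cooperation, a known appeasing action, and convexity. We now remove each assumption in turn. The bounds below hold for randomized algorithms with unlimited computation. Parts (c) and (d) rest on the inertia of empirical frequencies, which also underlies the lower bound of [4].

**Theorem 5.1**

*(a) For $2\times2$ contract, no algorithm is $1/10$-good against all adversaries defined by one linear inequality. Against the $\rho$-forgiving ones, the worst-case initialization time is $\Omega(1/\rho)$.*

*(b) For some $2\times2$ game that does not favor cooperation, no algorithm is $1/10$-good against all $1/101$-forgiving adversaries defined by one linear inequality.*

*(c) For $m$-action contract, against $K=\{p:p_{a0}\ge2/3\}$ with $a$ unknown, every $1/10$-good algorithm has worst-case initialization time $2^{\Omega(m)}$.*

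*(d) For 4-action contract, against unions of two convex $1/4$-forgiving sets, every $\epsilon$-good algorithm has worst-case initialization time $2^{\Omega(1/\epsilon)}$.*

**Proof:** (a) Let $f$ always cooperate. For $0\le\rho\le1/2$, let $f'$ begin with 1 and then cooperate when $p_{11}\le p_{01}+2\rho p_{00}$. Both are $\rho$-forgiving when $\rho>0$. Suppose that an algorithm is $1/10$-good against both, with initialization time $N_0$, and let $N=N_0+1$.

The two adversaries agree until the first time that $z_{11}>z_{01}$. Let $\pi$ be the probability that this happens within $N$ rounds. Against $f$ the optimum is 1, so $0.9\le\pi+(1-\pi)/2$, and $\pi\ge0.8$.

Once it happens, $f'$ refuses for at least $1/(2\rho)$ rounds, and forever if $\rho=0$. If $20\rho N\le1$, the expected average payoff against $f'$ over $10N$ rounds is therefore at most $0.1\pi+1-\pi\le0.28$. But alternating 0 and 1 earns $1/2$. This contradiction proves both assertions.

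(b) Let $G_{00}=1$, and let all other entries be 0. Two adversaries begin with 0. The first cooperates when $p_{00}>99p_{10}$, and the second when $p_{00}>p_{10}$. Both are $1/101$-forgiving, and they agree until $z_{00}>z_{10}$.

Let $N>N_0$ be a multiple of 100. Against the first adversary a payoff of $0.99$ is attainable, so a $1/10$-good algorithm reaches $z_{00}>z_{10}$ within $N$ rounds with probability at least $0.78$. The second adversary then cooperates forever, which pays nothing. Against it, the algorithm's expected average over $10N$ rounds is at most $0.32$, whereas alternating 1 and 0 earns $1/2$.

(c) Let each adversary begin with 0. A player who knows $a$ can answer refusal with $a$ and cooperation with 1, earning at least $1/3-1/N$. So for $N>\max(N_0,30)$, a $1/10$-good algorithm must see cooperation within $N$ rounds with probability at least $1/5$, for every $a$.

Run the algorithm against an adversary that always refuses. It follows that each action must reach frequency $2/3$ with probability at least $1/5$. If one action has frequency at least $2/3$ at time $t$, no other action can do so between times $t$ and $2t-1$. Thus at most $1+\log_2N$ actions ever do, and $m/5\le1+\log_2N$.

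(d) Let $\epsilon$ be small, put $r=16\epsilon$, and write $X=(p_{11},p_{21},p_{31})$. For a probability vector $q\in\mathbb R^3$, define
$$K_0=\{p:|X|\le p_{00}\},\qquad K_q=\Big\{p:(1-r)|X|+\big|X-|X|q\big|\le p_{00}\Big\}.$$
Both sets are convex and $1/4$-forgiving. Let all adversaries begin with 0. The adversaries for $K_0$ and $K_0\cup K_q$ agree until $X/|X|$ comes within distance $r$ of $q$.

By Lemma 2.1, average payoffs are at most $1/2+1/N$ against $K_0$, and at most $1/(2-r)+1/N$ against $K_0\cup K_q$. Against the latter, a player who knows $q$ can apologize at every refusal and otherwise sign contracts in proportions $q$, with bounded rounding error. At the last refusal, the number of apologies is at most $1-r$ times the number of contracts, plus a constant. This player therefore earns $1/(2-r)-O(1/N)$.

The gap $1/(2-r)-1/2$ is at least $4\epsilon$. Let $N$ exceed both $N_0$ and a suitable constant times $1/\epsilon$. Then for each $q$, an $\epsilon$-good algorithm playing against $K_0$ must come within $r$ of $q$ with probability at least $1/2$.

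Choose $\Omega(r^{-2})$ vectors $q$ at mutual distance at least $4r$. The $k$th contract moves $X/|X|$ by at most $2/k$, so its path has length at most $2\ln N$. Such a path approaches at most $1+(\ln N)/r$ of the chosen vectors. Hence $\ln N=\Omega(1/r)$. □(Theorem 5.1)

We do not know the smallest degree of the polynomial in Theorem 4.1. Most of ours comes from the exponent $124/125$ for prediction in four dimensions, and a player who controls the walk may be able to improve on it considerably. We also leave open the case of adversaries with more than two actions.
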